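# A Tight Oracle Bound for Deterministic Newton-Based Augmented Lagrangian and Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Smooth augmented Lagrangians, such as the hyperbolic one, are designed to be minimized by second-order methods. We determine how few Newton systems any such method can need in linear programming. Consider problems with $m\ge 6000$ inequalities and $2\le n\le m/2$ variables, started on the central path. Suppose that a deterministic algorithm sees the constraint matrix only through matrix-vector products and solutions of weighted normal equations. We prove that the optimal number of these operations for finding the optimal value within $\varepsilon\le 1/100$ times the initial duality gap is $\Theta(\min\{n,\sqrt m\,\ln(1/\varepsilon)\})$. The lower bound places no restriction on the penalty function, the multiplier update, the step lengths or the feasibility of the iterates, and the weight matrices need not be diagonal. The order $\sqrt m\,\ln(1/\varepsilon)$ is attained by a variant of the hyperbolic augmented Lagrangian algorithm with one Newton step per multiplier update. The lower bound does not cover randomized algorithms.

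**Keywords** Hyperbolic augmented Lagrangian · Newton's method · Linear programming · Interior-point methods · Oracle complexity · Lower bounds

**Mathematics Subject Classification (2020)** 90C05 · 90C51 · 90C60 · 65K05

## 1 Introduction

We study the work needed to solve the problem

$$\min\{f(x)\mid g_i(x)\ge 0,\ i=1,\dots,m\},\qquad x\in\mathbb R^n, \tag{1.1}$$

with $f$ convex and each $g_i$ concave, by methods that replace it with unconstrained problems.

The multiplier method of Hestenes [9], Powell [20] and Rockafellar [22] uses a penalty whose second derivative is discontinuous. Many smoother penalties have been proposed, among them the exponential penalty [25], the modified barrier [18], the penalty/barrier functions of [3] and the Lagrangian transformations of [19]. For recent path-following versions of multiplier methods, see [10].

Mallma Ramirez, Maculan, Xavier and Xavier [13] build the Hyperbolic Augmented Lagrangian Algorithm (HALA) on the hyperbolic penalty of [26]. They point out that their Lagrangian is infinitely differentiable when the data are, so that second-order methods can be applied to it. This raises a question about the whole family. How many Newton steps are needed in total, and can a good choice of penalty and multiplier update reduce that number?

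For linear data, the reference value is the bound $O(\sqrt m\,\ln(1/\varepsilon))$, obtained with the logarithmic barrier by Renegar [21] and Gonzaga [8]. There have been reasons to hope for less. At fixed accuracy, about $m^{1/3}$ weighted least-squares problems suffice for undirected maximum flow [4] and for $\ell_1$ and $\ell_\infty$ regression [7]. Fewer than $\sqrt m$ iterations suffice for flows with unit capacities [12]. The randomized method of Lee and Sidford [11] replaces $\sqrt m$ by $\sqrt n$, up to logarithmic factors.

The lower bounds for Newton-based methods that we know of restrict the trajectory of the algorithm. Todd and Ye [24] obtain order $m^{1/3}$ for a family of long-step methods. Deza, Nematollahi and Terlaky [5] obtain order $\sqrt m$, up to logarithmic factors, for methods that stay close to the central path. Nesterov and Todd [17] bound the number of short steps by a Riemannian distance. The examples of [1] and [2] show that path-following methods are not strongly polynomial. These results do not apply to a method such as HALA, whose iterates may be infeasible and need not follow a path.

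Bounds valid for all algorithms that use a given oracle go back to Nemirovsky and Yudin [16]. See [15] for linear equations and [6] for packing and covering problems. We prove a bound of this kind for an oracle that solves an entire Newton system in one call.

**A Bound for Every Penalty**

Let $A$ be the constraint matrix of a linear problem. A Newton step on any of the functions above solves a system with matrix $A^TDA$. The penalty only determines $D$ and the right-hand side. We therefore let the algorithm choose both freely, and we count the systems solved.

Our main result is Theorem 4.1. Let $m\ge6000$, $2\le n\le m/2$ and $0<\varepsilon\le1/100$. In this model, every deterministic algorithm needs, in the worst case, more than

$$\min\Big\{\frac n5,\ \frac{\sqrt m}{100}\ln\frac1\varepsilon\Big\}$$

systems or matrix-vector products to find the optimal value within $\varepsilon$ times the initial duality gap. This holds even when the starting point is exactly central and $A$ has orthonormal columns. The bound is attained up to a constant factor. Thus, whenever it is cheaper than reading $A$ column by column, the classical interior-point bound is optimal in the model, including its logarithm. To our knowledge, this is the first matching lower bound that assumes nothing about the iterates.

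We also show that the hyperbolic Lagrangian attains the interior-point bound. It suffices to take one Newton step per iteration, multiply the HALA update by a constant and decrease the penalty parameter geometrically. This part adapts classical short-step arguments; the lower bound is the main contribution.

Section 2 defines the problem and the oracle. Section 3 presents and studies the algorithm. Section 4 proves the lower bound. Section 5 applies the construction to quadratic problems with bounds on the variables. Sections 6 and 7 contain conclusions and open questions.

## 2 Preliminaries

We write $\mathbf 1$ for a vector of ones, $e_i$ for a coordinate vector and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise. For $A\in\mathbb R^{m\times n}$ of rank $n$, consider

$$(P_A)\qquad f^*=\min\{f(x)\mid g(x)\ge0\},\qquad f(x)=\mathbf 1^TAx,\quad g(x)=\mathbf 1+Ax.$$

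Since $f(x)=\mathbf 1^Tg(x)-m$, we have $-m\le f^*\le0$, and the following assumptions of [13] hold automatically.

**C1.** The optimal set is nonempty and compact.

**C2.** Slater's condition holds, at $x=0$.

A vector $\nu\ge0$ is dual feasible if $A^T\nu=A^T\mathbf 1$. In that case

$$f(x)=\nu^Tg(x)-\mathbf 1^T\nu\quad\text{for all }x,\qquad f^*\ge-\mathbf 1^T\nu, \tag{2.2}$$

and the last inequality is an equality for an optimal multiplier.

The pair $x=0$, $\nu=\mathbf 1$ lies on the central path and has duality gap $m$. Conversely, a linear problem with a known central pair takes the form $(P_A)$ after a translation and a rescaling of the objective and of each constraint.

### 2.1 Hyperbolic Penalty

For $\lambda,\tau>0$, the hyperbolic penalty [26] and the associated Lagrangian [13] are

$$P(y,\lambda,\tau)=-\lambda y+\sqrt{(\lambda y)^2+\tau^2},\qquad L_H(x,\lambda,\tau)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,\tau).$$

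Put $p(t)=1-t/\sqrt{1+t^2}$, so that $p'(t)=-(1+t^2)^{-3/2}$. Then

$$\partial_yP=-\lambda\,p(\lambda y/\tau),\qquad \partial_y^2P=-\frac{\lambda^2}{\tau}\,p'(\lambda y/\tau)>0. \tag{2.3}$$

HALA keeps $\tau$ fixed, minimizes $L_H$ in $x$, and replaces $\lambda_i$ by $\lambda_i\,p(\lambda_ig_i(x)/\tau)$.

### 2.2 The Newton Oracle

**Definition 2.1** *A call to the Newton oracle consists of vectors $v\in\mathbb R^m$ and $h\in\mathbb R^n$, a symmetric positive semidefinite matrix $D\in\mathbb R^{m\times m}$, and a number $\sigma\ge0$ such that $D+\sigma I$ is positive definite. The oracle returns*

$$\Delta=(A^TDA+\sigma I)^{-1}(A^Tv+h)\qquad\text{and}\qquad A\Delta. \tag{2.4}$$

**Definition 2.2** *A deterministic algorithm chooses each call, and finally its output, as an arbitrary function of $m$, $n$, $\varepsilon$ and the previous answers. We denote by $\mathcal N(m,n,\varepsilon)$ the least $K$ for which some deterministic algorithm makes at most $K$ calls on every problem $(P_A)$ of this size and outputs a number $\hat f$ with $|\hat f-f^*|\le\varepsilon m$.*

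Arithmetic is exact, and computation between calls is free.

**Remark 2.1** *Each of the following costs one call.*

*(a) A product $Ah$ or $A^Tv$, obtained with $D=0$ and $\sigma=1$.*

*(b) A Newton step on $f(x)+\Psi(g(x))$ at a point where $g(x)$ is known, for any function $\Psi$ with positive definite Hessian. Here $D=\nabla^2\Psi$, $v=-\mathbf 1-\nabla\Psi$, $\sigma=0$ and $h=0$.*

*(c) A regularized or proximal Newton step with $\sigma>0$, for which $D$ may be singular.*

*(d) A primal-dual interior-point direction, or a corrector to it, computed from the normal equations.*

*Line searches along a returned direction are free, since $A\Delta$ is known. The model therefore contains HALA with a Newton, conjugate gradient or BFGS inner solver; BFGS is the one used in [13]. An algorithm that inspects the entries of $A$ is covered only if it obtains them through the oracle.*

## 3 Hyperbolic Augmented Lagrangian with One Newton Step

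Let $\varphi=(1+\sqrt5)/2$ and $\omega=\varphi^{-1/2}$. Since $1+\omega^2=\varphi$, we have

$$p(\omega)=-\omega p'(\omega)=\varphi^{-2}. \tag{3.5}$$

By (2.3), when $\lambda y=\omega\tau$ the first two derivatives of $P$ agree with those of a multiple of $-\ln y$. The following algorithm keeps every product $\lambda_ig_i(x)$ close to $\omega\tau$. It uses an absolute constant $\beta>0$, fixed in Section 3.2.

### 3.1 Algorithm

**Step 1.** Set $k=0$, $x^0=0$, $\lambda^0=\varphi^2\mathbf 1$, $\tau_0=\varphi^{5/2}$ and $\theta=1-\beta/(4\sqrt m)$.

**Step 2.** Take one Newton step (primal update):

$$x^{k+1}=x^k-\big(\nabla^2_{xx}L_H(x^k,\lambda^k,\tau_k)\big)^{-1}\nabla_xL_H(x^k,\lambda^k,\tau_k).$$

**Step 3.** Set $\tau_{k+1}=\theta\tau_k$ and (dual update)

$$\lambda_i^{k+1}=\varphi^2\lambda_i^k\left(1-\frac{\lambda_i^kg_i(x^{k+1})}{\sqrt{(\lambda_i^kg_i(x^{k+1}))^2+\tau_k^2}}\right),\qquad i=1,\dots,m. \tag{3.6}$$

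**Step 4.** If $\theta^{k+1}\le\varepsilon/2$, return $x^{k+1}$.

**Step 5.** Increase $k$ by one and go to Step 2.

### 3.2 Study of the Algorithm

Define

$$F(s)=\varphi^2s\,p(\omega s),\qquad H(s)=-\varphi^2\omega s^2p'(\omega s).$$

By (3.5), $F(1)=H(1)=1$ and $F'(1)=0$. Hence the smooth functions

$$R_1(s,d)=F(s(1+d))-1,\qquad R_2(s,d)=(1+d)(F(s)-H(s)d)-1$$

vanish at $(1,0)$, together with their gradients. There are therefore absolute constants $C\ge1$ and $0<\beta_1\le1/2$ such that, whenever $|s-1|\le\beta_1$ and $|d|\le\beta_1$,

$$H(s)\ge\tfrac12,\qquad |F(s)-1|\le|s-1|,\qquad |R_j(s,d)|\le C\big((s-1)^2+d^2\big),\quad j=1,2. \tag{3.7}$$

We fix $\beta=\min\{\beta_1/4,\,1/(68C)\}$. The next proof follows the short-step analysis of the logarithmic barrier; see [8] and [23].

**Theorem 3.1** *Let $0<\varepsilon<1$. On every problem $(P_A)$, the algorithm makes at most $\lceil(4/\beta)\sqrt m\,\ln(2/\varepsilon)\rceil$ oracle calls. It returns a point $x$ with $g(x)>0$ and $f(x)-f^*\le\varepsilon m$.*

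*Proof.* Put $y^k=g(x^k)$, $\mu_k=\varphi^{-5/2}\tau_k=\theta^k$ and $s_i^k=\lambda_i^ky_i^k/(\omega\tau_k)$. We show by induction that $y^k>0$ and that there is $\nu^k$ with

$$A^T\nu^k=A^T\mathbf 1,\qquad \|s^k-\mathbf 1\|\le\beta,\qquad \big\|(y_i^k\nu_i^k/\mu_k)_i-\mathbf 1\big\|\le\beta. \tag{3.8}$$

For $k=0$, take $\nu^0=\mathbf 1$. Assume the claim for $k$, drop that index, and mark the next iterate by $+$. By (2.3), the derivatives of the $i$-th penalty term are

$$\partial_yP=-\mu F(s_i)/y_i,\qquad \partial_y^2P=\mu H(s_i)/y_i^2.$$

Let $\Delta$ be the Newton step, and put

$$d_i=(A\Delta)_i/y_i,\qquad \nu_i^+=\mu\big(F(s_i)-H(s_i)d_i\big)/y_i.$$

The Newton equation says that $A^T\nu^+=A^T\mathbf 1$. Thus $(\nu^+-\nu)^TA\Delta=0$, that is,

$$\sum_iH(s_i)d_i^2=\sum_id_i\big(F(s_i)-y_i\nu_i/\mu\big).$$

By (3.7) and (3.8), $\frac12\|d\|^2\le2\beta\|d\|$. Hence $\|d\|\le4\beta\le\beta_1$, and $y_i^+=y_i(1+d_i)>0$. Using (3.6), we obtain

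$$s_i^+=\frac{1+R_1(s_i,d_i)}{\theta},\qquad \frac{y_i^+\nu_i^+}{\mu^+}=\frac{1+R_2(s_i,d_i)}{\theta}.$$

Moreover, $\sum_i|R_j(s_i,d_i)|\le17C\beta^2\le\beta/4$ for $j=1,2$. Each of the two vectors in the last display is therefore within

$$\frac{\beta/4+(1-\theta)\sqrt m}{\theta}=\frac{\beta}{2\theta}\le\beta$$

of $\mathbf 1$. This completes the induction.

By (3.8), $\nu^k>0$. So (2.2) gives $f(x^k)-f^*\le(\nu^k)^Ty^k\le2m\theta^k$. Each iteration uses one call, and the result follows from Step 4. ∎

## 4 Complexity Result

We construct a resisting oracle in the sense of [16]. It is convenient to begin with an unknown subspace $L\subseteq\mathbb R^r$. A query is a strictly convex quadratic function, and its answer is the minimizer over $L$. We shall give answers that leave open whether $L$ contains a positive vector.

An answer reveals a vector $u\in L$ and a vector $w\perp L$, the negative gradient at $u$. We first show that each of these can be given one large positive entry and one large negative entry. These four entries then allow us to eliminate the revealed information by nonnegative combinations, while the relevant norms grow only by a factor $1+O(1/\sqrt r)$.

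### 4.1 Answers with Large Entries of Both Signs

**Lemma 4.1** *Let $E$ be a finite set, $G$ a symmetric positive definite matrix on $\mathbb R^E$, and $0\ne\gamma\in\mathbb R^E$. Let $J\subseteq E$ have at least $1400$ elements. Then there are nonzero vectors $u,w$ and four distinct indices $a_+,a_-,b_+,b_-\in J$ such that*

$$w=\gamma-Gu,\qquad u^Tw=0, \tag{4.9}$$

$$\min\{u_{a_+},-u_{a_-}\}\ge\|u\|/8,\qquad \min\{w_{b_+},-w_{b_-}\}\ge\|w\|/8. \tag{4.10}$$

*Proof.* We may assume $|J|=1400$. As $\kappa$ runs over $(0,\infty)$, the $i$-th diagonal entry of $\kappa(\kappa I+G)^{-1}$ increases continuously and strictly from $0$ to $1$. Let $\kappa_i$ be the value at which it equals $1/2$, and let $\kappa$ be a median of the numbers $\kappa_i$, $i\in J$.

Dividing $G$ and $\gamma$ by $\kappa$ only rescales $w$, so we may assume $\kappa=1$. Put

$$\Pi=(I+G)^{-1},\qquad \pi=\Pi\gamma\ne0.$$

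The eigenvalues of $\Pi$ lie in $(0,1)$. The set $J$ splits into sets $J_a$ and $J_b$, of $700$ elements each, with $\Pi_{ii}\ge1/2$ on $J_a$ and $\Pi_{ii}\le1/2$ on $J_b$.

At most $399$ indices satisfy $|\pi_i|>\|\pi\|/20$. Also, since $\Pi-\Pi^2$ is positive semidefinite,

$$\sum_{j\ne i}\Pi_{ij}^2\le\Pi_{ii}-\Pi_{ii}^2\le\tfrac14.$$

So for each $i$, at most $99$ indices $j\ne i$ satisfy $|\Pi_{ij}|>1/20$. Since $399+3\cdot100<700$, we can choose successively four distinct indices $a_\pm\in J_a$ and $b_\pm\in J_b$ such that

$$|\pi_i|\le\|\pi\|/20,\qquad |\Pi_{ij}|\le1/20 \tag{4.11}$$

for all distinct $i,j$ among them.

Let $\delta=e_{a_+}-e_{a_-}-e_{b_+}+e_{b_-}$. In the manner of Minty's parametrization [14], set

$$u=\pi+t\,\Pi\delta,\qquad w=\pi-t\,(I-\Pi)\delta.$$

Since $G\Pi=I-\Pi$, we have $w=\gamma-Gu$ for every $t$. The quadratic polynomial

$$u^Tw=\|\pi\|^2+t\,\pi^T(2\Pi-I)\delta-t^2\,\delta^T\Pi(I-\Pi)\delta$$

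is positive at $t=0$ and has a negative leading coefficient. Choose its positive root $t$. Then (4.9) holds.

Now $u-w=t\delta$ and $u\perp w$, so

$$\|u\|^2+\|w\|^2=\|u+w\|^2=4t^2.$$

From $2\pi=u+w-t(2\Pi-I)\delta$ we get $\|\pi\|\le2t$. By (4.11),

$$u_{a_+}\ge t\,\Pi_{a_+a_+}-\frac{3t}{20}-\frac{2t}{20}\ge\frac t4,\qquad w_{b_+}\ge t\,(1-\Pi_{b_+b_+})-\frac{3t}{20}-\frac{2t}{20}\ge\frac t4.$$

The same computation gives $-u_{a_-}\ge t/4$ and $-w_{b_-}\ge t/4$. Since $\|u\|,\|w\|\le2t$, this proves (4.10). ∎

### 4.2 The Resisting Oracle

Fix an integer $r\ge5040$, and put $\rho_k=(1+24/\sqrt r)^k$.

**Definition 4.1** *A state of order $k$ consists of a subspace $Z\subseteq\mathbb R^r$, index sets $N\subseteq E$, a matrix $T\in\mathbb R^{E\times r}$, and vectors $\bar z\in Z$ and $z^i\in Z$ for $i\in N$, with the following properties.*

*S1) $\dim Z=r-k$, $|E|=r-3k$ and $|N|=r-4k$.*

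*S2) The entries of $T$ are nonnegative, and $T(Z)=\mathbb R^E$.*

*S3) $\bar z\ge\mathbf 1$. For each $i\in N$, $z^i\ge0$ and $Tz^i=e_i$.*

*S4) The nonnegative vectors $c=(\mathbf 1^Tz^i)_{i\in N}$ and $\xi=T\bar z$ satisfy*

$$\|c\|\le\rho_k\sqrt r,\qquad \|\xi\|\le\rho_k\sqrt r,\qquad \mathbf 1^T\bar z\le\rho_k^2\,r.$$

*We write $U=Z\cap\ker T$. By S1) and S2), $\dim U=2k$.*

The subspaces still under consideration are those with $U\subseteq L\subseteq Z$, and $T$ provides coordinates on $Z/U$. A state of order $0$ is given by $Z=\mathbb R^r$, $N=E=\{1,\dots,r\}$, $T=I$, $z^i=e_i$ and $\bar z=\mathbf 1$.

**Proposition 4.1** *Let a state of order $k\le r/8$ and a strictly convex quadratic function $q$ on $\mathbb R^r$ be given. Then there is a state of order $k+1$, marked by primes, such that*

$$U\subseteq U'\subseteq Z'\subseteq Z$$

*and the minimizer of $q$ over $Z'$ belongs to $U'$. In particular, $q$ has the same minimizer over every subspace $L$ with $U'\subseteq L\subseteq Z'$.*

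*Proof.* Write $\rho=\rho_k$. For $\zeta\in\mathbb R^E$, let $z(\zeta)$ minimize $q$ over $\{z\in Z\mid Tz=\zeta\}$. Partial minimization preserves strictly convex quadratic functions, so

$$\bar q(\zeta):=q(z(\zeta))=\tfrac12\zeta^TG\zeta-\gamma^T\zeta+\text{constant},$$

with $G$ positive definite. Let

$$J=\{i\in N\mid c_i\le3\rho,\ \xi_i\le3\rho\}.$$

By S1) and S4), $|J|\ge r/2-2r/9\ge1400$. Apply Lemma 4.1 to $G$, $\gamma$ and $J$. If $\gamma=0$, apply it with any nonzero vector in place of $\gamma$.

For a real number $t$, define $a(t)=a_-$ and $b(t)=b_-$ if $t\ge0$, and $a(t)=a_+$ and $b(t)=b_+$ if $t<0$. Then

$$t+\frac{|t|}{|u_{a(t)}|}\,u_{a(t)}=0,\qquad t+\frac{|t|}{|w_{b(t)}|}\,w_{b(t)}=0. \tag{4.12}$$

*The new state.* Put

$$E'=E\setminus\{a_+,b_+,b_-\},\qquad N'=N\setminus\{a_+,a_-,b_+,b_-\}.$$

Define a nonnegative matrix $S:\mathbb R^E\to\mathbb R^{E'}$ by

$$(S\zeta)_i=\zeta_i+\frac{|u_i|}{|u_{a(u_i)}|}\,\zeta_{a(u_i)},\qquad i\in E'. \tag{4.13}$$

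Its rows are some of the combinations formed in Fourier–Motzkin elimination of the direction $u$. By (4.12) and (4.13),

$$Su=0,\qquad Se_{b_+}=Se_{b_-}=0,\qquad Se_i=e_i\quad\text{for } i\in E'\setminus\{a_-\}. \tag{4.14}$$

Also $(Se_{a_-})_{a_-}=1$, because $a(u_{a_-})=a_+$. Hence $S$ is onto. Set

$$Z'=\{z\in Z\mid w^TTz=0\},\qquad T'=ST,$$

and, with $b=b(w^T\xi)$,

$$(z^i)'=z^i+\frac{|w_i|}{|w_{b(w_i)}|}\,z^{b(w_i)}\quad(i\in N'),\qquad \bar z'=\bar z+\frac{|w^T\xi|}{|w_b|}\,z^b. \tag{4.15}$$

*Properties S1) to S3).* Since $w\ne0$ and $T(Z)=\mathbb R^E$, we have $\dim Z'=\dim Z-1$ and $T(Z')=w^\perp$. This gives S1).

The vector $e_{b_+}$ lies in $\ker S$ but not in $w^\perp$. Therefore $S(w^\perp)=S(\mathbb R^E)=\mathbb R^{E'}$. As $T'$ is nonnegative, S2) follows.

The vectors in (4.15) belong to $Z'$ by (4.12). They satisfy $(z^i)'\ge0$ and $\bar z'\ge\mathbf 1$. By (4.14), $T'(z^i)'=e_i$, which gives S3). By (4.14) we also have $\xi'=S\xi$.

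*Property S4).* The four chosen indices belong to $J$. Using (4.10) in (4.13) and (4.15), we obtain

$$0\le\xi_i'\le\xi_i+24\rho\,\frac{|u_i|}{\|u\|}\quad(i\in E'),\qquad 0\le c_i'\le c_i+24\rho\,\frac{|w_i|}{\|w\|}\quad(i\in N').$$

By the triangle inequality, both $\|\xi'\|$ and $\|c'\|$ are at most

$$\rho\sqrt r+24\rho=\rho_{k+1}\sqrt r.$$

Since $|w^T\xi|/|w_b|\le8\|\xi\|$, we also have

$$\mathbf 1^T\bar z'\le\rho^2r+24\rho^2\sqrt r\le\rho_{k+1}^2\,r.$$

*The minimizer.* The inclusions $U\subseteq U'\subseteq Z'\subseteq Z$ follow from the definitions. If $\gamma=0$, then $z(0)\in U$ minimizes $q$ over all of $Z$, and we are done.

Otherwise $\nabla\bar q(u)=-w$. The point $z(u)$ belongs to $U'$, because $w^Tu=0$ and $Su=0$. For every $z\in Z'$, convexity gives

$$q(z)\ge\bar q(Tz)\ge\bar q(u)-w^T(Tz-u)=q(z(u)).$$

Thus $z(u)$ is the minimizer over $Z'$. ∎

**Proposition 4.2** *Let a state of order $K$ be given, and let $\ell$ be an integer with $2K+1\le\ell\le r-K-1$. Then there are subspaces $L_+$ and $L_-$ of dimension $\ell$, both containing $U$ and contained in $Z$, such that:*

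*(a) $L_+$ contains a vector $\bar z\ge\mathbf 1$ with $\mathbf 1^T\bar z\le r\exp(48K/\sqrt r)$;*

*(b) $L_-$ is orthogonal to a nonzero vector $\bar s\ge0$.*

*Proof.* The subspace $U+\mathbb R\bar z$ of $Z$ has dimension at most $2K+1$. Extend it within $Z$ to a subspace $L_+$ of dimension $\ell$. Then (a) follows from S3) and S4).

Let $\bar s^T$ be a row of $T$. By S2), $\bar s\ge0$, and $\bar s$ is orthogonal to $U$ but not to $Z$. So $Z\cap\bar s^\perp$ contains $U$ and has dimension $r-K-1$. Choose $L_-$ between these two subspaces. ∎

### 4.3 The Main Theorem

**Theorem 4.1** *There is an absolute constant $C_0$ such that, for $m\ge6000$, $2\le n\le m/2$ and $0<\varepsilon\le1/100$,*

$$\min\Big\{\frac n5,\ \frac{\sqrt m}{100}\ln\frac1\varepsilon\Big\}\ <\ \mathcal N(m,n,\varepsilon)\ \le\ \min\Big\{n,\ C_0\sqrt m\,\ln\frac1\varepsilon\Big\}. \tag{4.16}$$

*The lower bound remains valid if only matrices with $A^TA=I$ are admitted.*

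*Proof.* The $n$ products $Ae_j$ determine $A$, and hence $f^*$. Together with Theorem 3.1, this gives the upper bound.

For the lower bound, let $K$ be the integer part of the left side of (4.16), and put $r=m-1$ and $\ell=n-1$. The assumptions give

$$K\le r/8,\qquad 2K+1\le\ell\le r-K-1,\qquad \exp(48K/\sqrt r)\le\varepsilon^{-1/2}. \tag{4.17}$$

Consider a deterministic algorithm that makes at most $K$ calls. By adding calls whose answers are ignored, we may assume that it makes exactly $K$.

*From subspaces to linear problems.* Define $B:\mathbb R^r\times\mathbb R\to\mathbb R^m$ by

$$B(z,\eta)=\big(z+\eta\mathbf 1,\ -\mathbf 1^Tz-\eta r/2\big).$$

This linear map is invertible: if $B(z,\eta)=0$, then $z=-\eta\mathbf 1$ and $\eta r/2=0$. For a subspace $L\subseteq\mathbb R^r$, write $\hat L=B(L\times\mathbb R)$.

We have $\mathbf 1^TB(z,\eta)=\eta r/2$. So if $A$ has range $\hat L$, the optimal value of $(P_A)$ is

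$$f^*=\min\big\{\eta r/2\ \big|\ z\in L,\ \ z+(1+\eta)\mathbf 1\ge0,\ \ \mathbf 1^Tz\le1-\eta r/2\big\}. \tag{4.18}$$

If also $A^TA=I$, then the vector $y=A\Delta$ in (2.4) is the minimizer over $\hat L$ of

$$\hat q(y)=\tfrac12\,y^T(D+\sigma I)y-(v+Ah)^Ty. \tag{4.19}$$

*Answering the calls.* We fix the matrix $A$ gradually, as in the rotation argument of [15]. After $k$ calls we keep a state of order $k$, a subspace $V\subseteq\mathbb R^n$ with $\dim V\le2k$, and a linear isometry $A_0$ of $V$ into $\hat U$. Initially $V=\{0\}$. For $k<K$, the next call $(v,h,D,\sigma)$ is answered in three steps.

(i) If $h\notin V$, extend $A_0$ isometrically to $V+\mathbb Rh$, with values in $\hat U$. This is possible because $\dim\hat U=2k+1$.

(ii) Define $\hat q$ by (4.19), with $A_0h$ in place of $Ah$. The function $q(z)=\min_\eta\hat q(B(z,\eta))$ is a strictly convex quadratic. Apply Proposition 4.1 to it. We obtain a new state and a point $y\in\hat U'$ that minimizes $\hat q$ over $\hat Z'$.

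(iii) If $y$ is not in the range of $A_0$, extend $A_0$ isometrically by one dimension so that it is. This is possible because the current domain has dimension at most $2k+1<n$. The new range lies in $\hat U'$. Return $\Delta=A_0^{-1}y$ and $y$.

*Two problems with the same answers.* After $K$ calls, take $L_+$ and $L_-$ from Proposition 4.2. Both $\hat L_+$ and $\hat L_-$ have dimension $n$ and contain the range of $A_0$. Extend $A_0$ to isometries $A_\pm$ of $\mathbb R^n$ onto $\hat L_\pm$.

Consider any one of the calls. We have $A_\pm h=A_0h$. The inclusions in Proposition 4.1 show that $\hat U'\subseteq\hat L_\pm\subseteq\hat Z'$ for the state created at that call. Hence the returned $y$ minimizes (4.19) over $\hat L_\pm$, and $A_\pm\Delta=y$. All answers are therefore correct for both $A_+$ and $A_-$. The algorithm gives the same output $\hat f$ on the two problems.

*The optimal values differ.* For $L_-$, multiply the vector inequality in (4.18) by $\bar s^T$. This gives $1+\eta\ge0$, so

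$$f^*(A_-)\ge-r/2.$$

For $L_+$, take $z=\frac12\sqrt\varepsilon\,\bar z$ and $\eta=-1-\frac12\sqrt\varepsilon$. Then $z+(1+\eta)\mathbf 1\ge0$. By (4.17), $\mathbf 1^Tz\le r/2\le1-\eta r/2$. The pair is feasible in (4.18), so

$$f^*(A_+)\le-r/2-r\sqrt\varepsilon/4.$$

Since $\sqrt\varepsilon\ge10\varepsilon$, the two optimal values differ by at least $\frac52\varepsilon r>2\varepsilon m$. No number $\hat f$ is within $\varepsilon m$ of both. Hence $\mathcal N(m,n,\varepsilon)\ge K+1$. ∎

Multiplier methods often return slightly infeasible points. This does not help.

**Corollary 4.1** *Let $m,n,\varepsilon$ be as in Theorem 4.1. Suppose that a deterministic algorithm makes at most $K$ oracle calls on every problem $(P_A)$ and returns $x$ with*

$$g(x)\ge-\varepsilon\mathbf 1,\qquad f(x)\le f^*+\varepsilon m.$$

*Then $K+1$ exceeds the left side of (4.16).*

*Proof.* An optimal multiplier $\nu$ satisfies $\mathbf 1^T\nu=-f^*\le m$. By (2.2),

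$$f(x)=f^*+\nu^Tg(x)\ge f^*-\varepsilon m.$$

One more call gives $Ax$, and hence the number $f(x)$, which is within $\varepsilon m$ of $f^*$. ∎

**Remark 4.1** *Theorem 4.1 has the following consequences for deterministic methods in the model of Section 2.2.*

*(a) For $n=\lfloor m/2\rfloor$, even $\varepsilon=1/100$ requires $\Omega(\sqrt m)$ calls. The $m^{1/3}$ bounds known for regression [7] do not extend to linear programming.*

*(b) For $m=n^2$, the number of calls required is $\Omega(n)$. The bound of Lee and Sidford [11], who estimate leverage scores with random right-hand sides, has no deterministic counterpart in this model.*

*(c) For $\sqrt m\,\ln(1/\varepsilon)\le n\le m/2$, the algorithm of Section 3.1 is optimal up to a constant factor.*

## 5 Illustration: Quadratic Problems with Bounds

The test problems of [13] minimize a quadratic function over a box. Our construction also applies to problems of that form, where the constraints are known and the Hessian is accessed through an oracle.

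**Problem 5.1** *Let $\Gamma\ge r\ge5040$, and let $Q\in\mathbb R^{r\times r}$ be symmetric with eigenvalues in $[0,1]$. Consider*

$$\min\{x^TQx\mid 1\le x_i\le\Gamma,\ i=1,\dots,r\}.$$

*A call returns $Qv$ or $(Q+D)^{-1}v$, for a chosen vector $v$ and a chosen symmetric positive definite matrix $D$.*

A Newton step on $L_H$ for this problem takes at most two calls.

**Corollary 5.1** *Every deterministic algorithm that distinguishes the instances of Problem 5.1 with optimal value $0$ from those with optimal value at least $1$ needs, in the worst case, more than*

$$\min\Big\{\frac r8,\ \frac{\sqrt r}{48}\ln\frac\Gamma r\Big\}$$

*calls.*

*Proof.* Let $K$ be the integer part of this number. We take $Q$ to be the orthogonal projector onto $L^\perp$, where $\dim L=\lfloor r/2\rfloor$.

We have $Qv=v-z$, where $z$ minimizes $\|z-v\|^2$ over $L$. Also, $(Q+D)^{-1}v$ is the $x$-part of the minimizer of

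$$\tfrac12\|x-z\|^2+\tfrac12x^TDx-v^Tx,\qquad x\in\mathbb R^r,\ z\in L.$$

Eliminating $x$ leaves a strictly convex quadratic function of $z$ that does not depend on $L$. So each call can be answered by one application of Proposition 4.1. After $K$ calls, the answers are correct for both subspaces of Proposition 4.2.

For $L_+$, the vector $\bar z$ lies in the box and $Q\bar z=0$, so the optimal value is $0$. For $L_-$, every feasible $x$ satisfies

$$x^TQx\ge\frac{(\bar s^Tx)^2}{\|\bar s\|^2}\ge\frac{(\mathbf 1^T\bar s)^2}{\|\bar s\|^2}\ge1.$$

Hence $K$ calls do not distinguish the two cases. ∎

## 6 Conclusions

- For deterministic algorithms that access a centered linear problem through Newton systems and matrix-vector products, the optimal number of calls is $\Theta(\min\{n,\sqrt m\,\ln(1/\varepsilon)\})$, in the range of Theorem 4.1.
- Within this model and range, when $\sqrt m\,\ln(1/\varepsilon)\le n$, no choice of penalty, multiplier update or step rule improves the worst-case order obtained with the logarithmic barrier.
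- The hyperbolic Lagrangian attains that order with one Newton step per iteration, the update (3.6) and a decreasing penalty parameter. We make no such claim for HALA with a fixed parameter.

## 7 Future Work

⋆ The resisting oracle adapts to the calls, so it gives no bound for randomized algorithms. By Remark 4.1(b), the answer must be different for them when $m$ is much larger than $n$. We do not know whether they need order $\sqrt m$ calls when $n$ is proportional to $m$.

⋆ Our bound counts oracle calls on problems with real data, and is not a lower bound on running time. It would be useful to know whether it persists, for $n$ proportional to $m$, when the oracle also returns leverage scores, or when $A$ is restricted to a class such as network matrices.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2, 140–178 (2018)
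2. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. Proceedings of STOC (2022)
3. Ben-Tal, A., Zibulevsky, M.: Penalty/barrier multiplier methods for convex programming problems. SIAM J. Optim. 7, 347–366 (1997)
4. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. Proceedings of STOC (2011)
5. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. 113, 1–14 (2008)
6. Diakonikolas, J., Kornowski, G.: Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805 (2026)
7. Ene, A., Vladu, A.: Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. Proceedings of ICML (2019)
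8. Gonzaga, C.C.: An algorithm for solving linear programming problems in $O(n^3L)$ operations. In: Megiddo, N. (ed.) Progress in Mathematical Programming, 1–28. Springer, New York (1989)
9. Hestenes, M.R.: Multiplier and gradient methods. J. Optim. Theory Appl. 4, 303–320 (1969)
10. Laude, E.: All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026)
11. Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033 (2019)
12. Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. Proceedings of FOCS (2013)
13. Mallma Ramirez, L., Maculan, N., Xavier, A.E., Xavier, V.L.: Convergence analysis of the hyperbolic augmented Lagrangian algorithm. Manuscript
14. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
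15. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153–175 (1992)
16. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
17. Nesterov, Y.E., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. 2, 333–361 (2002)
18. Polyak, R.A.: Modified barrier functions (theory and methods). Math. Program. 54, 177–222 (1992)
19. Polyak, R.A.: Lagrangian transformation and interior ellipsoid methods in convex optimization. J. Optim. Theory Appl. 164, 966–992 (2015)
20. Powell, M.J.D.: A method for nonlinear constraints in minimization problems. In: Fletcher, R. (ed.) Optimization, 283–298. Academic Press, London (1969)
21. Renegar, J.: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. 40, 59–93 (1988)
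22. Rockafellar, R.T.: The multiplier method of Hestenes and Powell applied to convex programming. J. Optim. Theory Appl. 12, 555–562 (1973)
23. Roos, C., Vial, J.-Ph.: A polynomial method of approximate centers for linear programming. Math. Program. 54, 295–305 (1992)
24. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. 62, 233–252 (1996)
25. Tseng, P., Bertsekas, D.P.: On the convergence of the exponential multiplier method for convex programming. Math. Program. 60, 1–19 (1993)
26. Xavier, A.E.: Hyperbolic penalty: a new method for nonlinear programming with inequalities. Int. Trans. Oper. Res. 8, 659–671 (2001)
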